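\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TE}{\mathcal E}
\newcommand{\ODD}{\overline{\mathcal D}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\diag}{diag}

\title{Ordered Consensus-Based Optimization and Global Minimization\\ of Submodular Energies at Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus-based optimization (CBO) is a derivative-free particle method for global optimization. It has been used to compute ground states of $p$-Allen--Cahn energies with obstacles, but for such coupled problems the available guarantees allow a cost exponential in the number of unknowns. We prove a polynomial bound for an ordered variant of projected CBO. The particles form an increasing chain between the two obstacles, each particle forms its consensus point with a neighbor in the chain, and positions are randomly rounded to a grid. For every Lipschitz submodular objective on a box in $\R^d$, and from every ordered initial swarm, $\mathcal O(d\varepsilon^{-3})$ particles and an expected $\mathcal O(d^3\varepsilon^{-7})$ function values suffice to come within $\varepsilon L$ of the global minimum with probability at least $1/2$. Here $L$ is a normalized Lipschitz constant. If each variable is coupled to boundedly many others and the Gibbs weights use local energies, the numbers of particles and iterations are independent of $d$. The result covers finite difference Allen--Cahn obstacle problems in every space dimension, with arbitrary Lipschitz potentials. We also give submodular objectives on which standard anisotropic CBO, started from uniform initial data, needs exponentially many evaluations for every choice of its parameters.
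\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about the cost of approximating global minimizers
\begin{equation}\label{problem}
x^*\in\arg\min_{x\in\ODD}\TE(x),\qquad \ODD=\prod_{j=1}^d[g_j,f_j],\quad g_j<f_j,
\end{equation}
of a nonconvex and possibly nonsmooth objective $\TE$ by consensus-based optimization (CBO). The example to keep in mind is a discretized variational problem, in which $x$ is a vector of nodal values and $g,f$ are obstacles.

CBO was introduced by Pinnau, Totzeck, Tse and Martin \cite{PTTM}. With the anisotropic noise of \cite{CJLZ} and the projection of \cite{Bae}, it moves $N$ particles according to
\begin{equation}\label{standard}
X^i_{k+1}=\Pi_{\ODD}\Big(X^i_k-\lambda\Delta t\,(X^i_k-X_{\alpha,k})+\sigma\sqrt{\Delta t}\,\diag(X^i_k-X_{\alpha,k})\,\xi^i_k\Big).
\end{equation}
The $\xi^i_k$ are independent standard Gaussian vectors, and the consensus point $X_{\alpha,k}$ is the average of all particles with Gibbs weights $e^{-\alpha\TE(X^i_k)}$. The usual route to global convergence combines a mean-field limit with the Laplace principle for large $\alpha$ \cite{CCTT,FKR,BRV1}. Beddrich, Chenchene, Fornasier, Huang and Wohlmuth \cite{BCFHW} carried this out for convex domains with boundary. As they point out, the constant in their particle error is exponential in $\alpha$, and so may be exponential in $d$.

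The same authors observed that CBO can do much better when it is adapted to the geometry of the problem. Using a hierarchical noise, they minimized a $p$-Allen--Cahn energy with obstacles in $d=127$ unknowns, working with swarms of $20d$ particles. They proposed CBO as a tool for nonconvex problems in scientific computing and left the theory open. This raises the question addressed here: \emph{can a consensus-based method provably find the global minimum of such energies at a cost polynomial in the number of unknowns?}

Recent progress on the dimension dependence of CBO relies on separability. Bonandin, Riedl and Veneruso \cite{BRV2} treat sums of functions of disjoint blocks of variables, with a cost exponential only in the block size. Fiedler and Roith \cite{FR} treat functions that become separable after a linear change of variables, which they estimate beforehand. In an Allen--Cahn energy the gradient term links all variables into a single block. Variants with nonvanishing noise \cite{FHKM} and with communication over a network \cite{BFMR} have also been analyzed, but we know of no polynomial bound for them on such energies.

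The structure we use is \emph{submodularity},
\begin{equation}\label{submod}
\TE(x\vee y)+\TE(x\wedge y)\le\TE(x)+\TE(y),
\end{equation}
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The following functions, and all their sums, are submodular \cite{Topkis,Bach}: arbitrary functions of one variable; convex functions of a difference $x_j-x_{j'}$; concave functions of a linear form with nonnegative coefficients; and $C^2$ functions with nonpositive mixed derivatives. The class thus contains all separable functions, such as the Rastrigin function, together with discrete phase field energies and graph cuts. It places no limit on the number of local minimizers.

Inequality \eqref{submod} says that ordering a pair of particles never increases their total energy. We therefore constrain the whole swarm to be ordered. Fix an integer $K\ge1$ and let
\[
\delta_j=\frac{f_j-g_j}{K},\qquad \Gamma=\prod_{j=1}^d\{g_j+l\delta_j:\ l=0,\dots,K\}.
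\]
An \emph{ordered swarm} is a tuple $\bX=(X^1,\dots,X^N)\in\Gamma^N$ with $X^1\le\dots\le X^N$ coordinatewise. We always add the two fixed particles $X^0=g$ and $X^{N+1}=f$. The functions $\TE_j$ below may all be taken equal to $\TE$; other choices are described in (A3).

\begin{tcolorbox}[colback=black!5,sharp corners,title=Algorithm: ordered CBO]
Start from any ordered swarm $\bX_0$. At iteration $k$, draw $i\in[N]$ and $i'\in\{i-1,i+1\}$ uniformly. Form the consensus point $m$ of this pair,
\[
m_j=\frac{X^i_{k,j}\,e^{-\alpha\TE_j(X^i_k)}+X^{i'}_{k,j}\,e^{-\alpha\TE_j(X^{i'}_k)}}{e^{-\alpha\TE_j(X^i_k)}+e^{-\alpha\TE_j(X^{i'}_k)}},\qquad j\in[d].
\]
Leave the other particles in place and set
\begin{equation}\label{scheme}
X^i_{k+1}=\mathcal R\,\Pi_{[X^i_k,X^{i'}_k]}\Big(X^i_k-\lambda\Delta t\,(X^i_k-m)+\sigma\sqrt{\Delta t}\,\diag(X^i_k-m)\,\xi_k\Big).
\end{equation}
Here $[x,y]$ is the box with opposite corners $x$ and $y$. The Gaussian vector $\xi_k$ has standard normal components, which may be arbitrarily correlated. The operator $\mathcal R$ rounds each coordinate independently to one of the two adjacent grid values, with the probabilities that preserve its mean, and fixes grid values. All draws are independent of each other and of the past.
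\end{tcolorbox}

The drift and the noise are those of \eqref{standard}. What changes is the interaction, which is along a chain with fixed ends, the set onto which one projects, and the rounding. Random batches and binary interactions already appear in \cite{CJLZ,BBP}. Chains of states with fixed ends are used in the string method \cite{ERV} to compute transition paths.

\begin{tcolorbox}[colback=black!5,sharp corners,title=Assumptions]
\begin{itemize}
\item[(A1)] $\TE$ satisfies \eqref{submod} on $\ODD$.
\item[(A2)] For some $L>0$ and all $x,y\in\ODD$,
\[
|\TE(x)-\TE(y)|\le\frac Ld\sum_{j=1}^d\frac{|x_j-y_j|}{f_j-g_j}.
\]
\item[(A3)] There are sets $\cN_j\subset[d]$ of size at most $D$, with $j\in\cN_j$ and $j'\in\cN_j\Leftrightarrow j\in\cN_{j'}$. Each $\TE_j$ depends only on the variables in $\cN_j$ and satisfies the bound in (A2), and $\TE-\TE_j$ does not depend on $x_j$.
\end{itemize}
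\end{tcolorbox}

Assumption (A3) does not restrict $\TE$. It always holds for the \emph{global weights} $\TE_j=\TE$ with $D=d$, and the algorithm then uses only values of $\TE$. If $\TE$ is a sum of local terms, one can use \emph{local weights}, where $\TE_j$ is the sum of the terms containing $x_j$. The normalization in (A2) makes $L$ independent of $d$ for an energy per site with bounded degree and uniformly Lipschitz terms, on a box with bounded sides.

Our main result is the following. We write $\underline\TE=\min_{\ODD}\TE$.

\begin{thm}\label{main}
Assume (A1)--(A3), $0<\lambda\Delta t\le1$ and $\sigma\ge0$. There are constants $\theta_0\in(0,\frac12]$ and $C>0$, depending only on $\lambda\Delta t$ and $\sigma\sqrt{\Delta t}$, with the following property. If
\[
0<\theta:=\frac{\alpha LD}{d}\le\theta_0,
\]
then for all $N,K,k\ge1$ and every ordered initial swarm, the iterates of \eqref{scheme} satisfy
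\begin{equation}\label{mainest}
\EE\Big[\frac1N\sum_{i=1}^N\TE(X^i_k)\Big]-\min_\Gamma\TE\le CL\left[\Big(\theta+\frac{DK}{\theta N}\Big)\log\frac1\theta+\frac{DKN^2}{\theta k}\right].
\end{equation}
The average of the left side over the iterations $0,\dots,k-1$ satisfies the same bound without the factor $\log(1/\theta)$. Moreover, $\min_\Gamma\TE\le\underline\TE+L/(2K)$.
\end{thm}

\begin{cor}\label{cost}
Assume (A1)--(A3), $0<\lambda\Delta t\le1$ and $\sigma\ge0$. Given $\varepsilon\in(0,1)$, choose
\[
K=\lceil1/\varepsilon\rceil,\qquad N=\lceil C'DK\varepsilon^{-2}\rceil=\mathcal O(D\varepsilon^{-3}),\qquad \theta=\sqrt{DK/N},
\]
where $C'$ is large enough in terms of $\lambda\Delta t$ and $\sigma\sqrt{\Delta t}$. Run $r$ consecutive blocks of $N^3$ iterations. In each block record a uniformly chosen particle at a uniformly chosen iteration, and let $\hat X$ be the best recorded point. Then
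\[
\PP\big(\TE(\hat X)\le\underline\TE+\varepsilon L\big)\ge1-2^{-r}.
\]
This takes $r$ evaluations of $\TE$ and an expected $\mathcal O(r\,dD^2\varepsilon^{-7})$ evaluations of the functions $\TE_j$.
\end{cor}

With global weights, the number of particles is linear in $d$ and the number of evaluations is cubic. With local weights and bounded $D$, the numbers of particles and iterations do not depend on $d$. Estimate \eqref{mainest} concerns the finite, time-discrete algorithm and is uniform in time. It needs no unique minimizer, no growth condition and no relation such as $2\lambda>\sigma^2$. It also needs no initial mass near $x^*$: all $N$ particles may start in the same wrong well.

For Allen--Cahn obstacle problems we obtain a cost polynomial in the inverse mesh size, the inverse interface parameter and the inverse accuracy (Corollary \ref{AC}). Some change to the standard method is necessary on the class (A1)--(A2), since \eqref{standard} with uniform initial data can require a number of evaluations of order $e^{d/16}$ (Proposition \ref{lower}).

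Two limits of the result should be stated. First, it concerns the scheme \eqref{scheme}; we do not prove convergence of the hierarchical solver of \cite{BCFHW}. Second, submodular minimization is known to be solvable in polynomial time through the convex extensions of Lov\'asz \cite{Lovasz} and Bach \cite{Bach}. Related liftings for variational problems are given in \cite{Ishikawa,PCBC}, and dedicated algorithms \cite{ALS} have better exponents than ours. Our contribution is to show that Gibbs-weighted averaging between particles exploits this hidden convexity by itself.

Section \ref{sec:arch} outlines the proof and Section \ref{sec:chall} describes its difficulties. Section \ref{sec:walls} analyzes one step of the scheme. Section \ref{sec:global} proves Theorem \ref{main} and Corollary \ref{cost}. Section \ref{sec:appl} contains the applications and the lower bound.

\begin{table}[h]
\centering
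\begin{tabular}{ll}
\hline
\textbf{Notation}&\textbf{Definition}\\
\hline
$[N]$&The set $\{1,\dots,N\}$.\\
$\Pi_S$&The orthogonal projection onto a box $S$.\\
$Q=dK$&The number of walls, see Section \ref{sec:arch}.\\
$R=DK$&A bound on the number of walls that affect one weight.\\
$\beta=\alpha L/Q$&A bound on the change of $\alpha\TE$ over one grid step; $\theta=\beta R$.\\
$e_N=\theta+R/(\theta N)$&The error level in \eqref{mainest}; note that $R/(\theta N)=1/(\beta N)$.\\
$C$&A constant depending only on $\lambda\Delta t$ and $\sigma\sqrt{\Delta t}$.\\
\hline
\end{tabular}
\caption{Notation. The value of $C$ may change from line to line.}
\end{table}

\section{Architecture of the proof of the main result}\label{sec:arch}

\subsection{Step 1: from particles to walls}

In an ordered swarm, coordinate $j$ climbs from $g_j$ to $f_j$ in $K$ grid steps as the particle index increases. We call these steps \emph{walls} and label them by $q=(j,l)\in[d]\times[K]$. The position of the wall $q$ is
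\[
z_q=z_q(\bX)=\#\{i\in[N]:X^i_j<g_j+l\delta_j\}\in\{0,\dots,N\}.
\]
If $z_q=b$, we say that $q$ lies on the \emph{bond} $b$, between the particles $b$ and $b+1$. We have $z_{(j,1)}\le\dots\le z_{(j,K)}$ and
\begin{equation}\label{recover}
X^i_j=g_j+\delta_j\,\#\{l:z_{(j,l)}<i\},\qquad 0\le i\le N+1.
\end{equation}
We show that under \eqref{scheme} each wall performs a weakly biased random walk. To first order, its bias is proportional to the energy difference across its bond.

\subsection{Step 2: a drift towards the global minimum}

For ordered swarms $\bX,\bY$ define
\begin{equation}\label{defV}
\cH(\bX)=\frac1{LN}\sum_{i=1}^N\TE(X^i),\qquad
\cV(\bX,\bY)=\frac1{QN^2}\sum_q\big(z_q(\bX)-z_q(\bY)\big)^2\in[0,1].
\end{equation}
The functional $\cV$ is a squared $L^2$ distance between the marginal distribution functions of the two swarms. It takes the role that the Wasserstein distance has in \cite{FKR,BCFHW}. By (A2), \eqref{recover} and the Cauchy--Schwarz inequality,
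\begin{equation}\label{lipH}
|\cH(\bX)-\cH(\bY)|\le\frac1{QN}\sum_q|z_q(\bX)-z_q(\bY)|\le\sqrt{\cV(\bX,\bY)}.
\end{equation}
Submodularity makes $\cH$ convex in the wall positions. When the walls are on different bonds, their biases approximate a negative multiple of a subgradient. This gives a drift inequality for $\cV$, with an error from the walls that share a bond.

\subsection{Step 3: collisions and large time analysis}

We construct a bounded functional $\Phi$ whose drift controls the number of these collisions. Subtracting a small multiple of $\Phi$ from $\cV$ removes the error of Step 2. Summation in time gives the averaged estimate. Comparing the swarm with its own earlier states then gives \eqref{mainest}.

\section{Main technical challenges}\label{sec:chall}

The convexity in Step 2 is classical \cite{Edmonds,Lovasz,Bach}. The difficulty is that the algorithm does not compute a subgradient. It compares two particles, so with global weights all walls on a bond receive the same bias, even if they should move in opposite directions. If the swarm were a smooth curve, all coordinates would change across every bond, and the weights would only see the derivative of $\TE$ along that curve. Rounding keeps the number of walls fixed as $N$ grows, which gives them room to separate.

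Room is not enough, because the drift pushes the walls together. Near consensus they crowd against the two ends of the chain, and a crowded bond can have a larger bias than a bond with one wall. We show that collisions are nevertheless rare when $\theta$ is small. The key point is that each wall is unbiased at $\alpha=0$ even during a collision, away from the ends. This is the reason for projecting onto the box spanned by the interacting pair. It is also why Theorem \ref{main} asks for an upper bound on $\alpha$, whereas arguments based on the Laplace principle ask for a lower bound.

\section{Well-posedness and wall dynamics}\label{sec:walls}

Throughout Sections \ref{sec:walls} and \ref{sec:global} we assume (A1)--(A3), $0<\lambda\Delta t\le1$ and $0<\theta\le\frac12$. We fix an ordered swarm $\bX$ with wall positions $z$, and write $\bX^+$ for the result of one iteration.

Two distinct walls $q=(j,l)$ and $q'=(j',l')$ are \emph{neighbors}, written $q\sim q'$, if $j'\in\cN_j$. This relation is symmetric, and each wall has at most $R-1$ neighbors. For $q=(j,l)$ set
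\[
\chi_q=\#\{q'\sim q:z_{q'}=z_q\},\qquad \bar\chi=\frac1Q\sum_q\chi_q,\qquad
u_q=\alpha\big(\TE_j(X^{z_q+1})-\TE_j(X^{z_q})\big).
\]
In the coordinates $\cN_j$, the points $X^{z_q}$ and $X^{z_q+1}$ differ by $1+\chi_q$ grid steps. Each step changes $\TE_j$ by at most $L/Q$. Hence
\begin{equation}\label{ubound}
|u_q|\le\beta(1+\chi_q)\le\theta\le1.
\end{equation}

\subsection{Well-posedness}

Denote by $(b,+)$ the update of particle $b+1$ with partner $b$, and by $(b,-)$ the update of particle $b$ with partner $b+1$. The algorithm chooses uniformly among the $2N$ moves $(b,\pm)$, $0\le b\le N$, other than $(0,-)$ and $(N,+)$. We call these last two moves \emph{fictitious}.

Consider the move $(b,\pm)$ and a coordinate $j$ with $n_j\ge1$ walls on the bond $b$. Let $q$ be one of them. Then $m_j-X^i_j=w_j(X^{i'}_j-X^i_j)$ with $w_j=(1+e^{\mp u_q})^{-1}$. After the projection, coordinate $j$ in \eqref{scheme} equals $X^i_j+\eta_j(X^{i'}_j-X^i_j)$, where
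\[
\eta_j=\min\{1,w_j\zeta_j\},\qquad \zeta_j=\big(\lambda\Delta t-\sigma\sqrt{\Delta t}\,\xi_j\big)_+.
\]
After rounding, it has moved $M_j$ grid steps towards $X^{i'}_j$, with
\begin{equation}\label{M}
M_j\in\{\lfloor n_j\eta_j\rfloor,\lceil n_j\eta_j\rceil\},\qquad \EE[M_j\mid\xi]=n_j\eta_j.
\end{equation}
Coordinates with no wall on the bond do not move, and their weights need not be computed. Since $0\le M_j\le n_j$, the new swarm $\bX^+$ is again ordered, and the scheme is well defined.

In terms of walls, $M_j$ of the $n_j$ walls hop from $b$ to $b\pm1$. For the analysis we choose these $M_j$ walls uniformly at random, independently for each $j$, and call the resulting vector $\tilde z$. Then $z(\bX^+)$ is obtained from $\tilde z$ by sorting the $K$ entries of each coordinate $j$. The same rule defines $\tilde z$ for the fictitious moves, which send walls to $-1$ or $N+1$. For a function $G$ on $\mathbb Z^{Q}$ put
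\[
\cL G=\sum_{\text{actual moves}}\EE[G(\tilde z)-G(z)],\qquad
\cL_0G=\sum_{\text{all }2N+2\text{ moves}}\EE[G(\tilde z)-G(z)].
\]

Let $\zeta$ have the common law of the $\zeta_j$, and define
\[
\pi(u)=\EE\min\Big\{1,\frac{\zeta}{1+e^{-u}}\Big\},\qquad v(u)=\pi(u)-\pi(-u),
\]
\[
c_1=\tfrac12\EE[\zeta\mathbf 1_{\zeta<2}]\in(0,1],\qquad \kappa=\tfrac1{16}\EE[\zeta\mathbf 1_{\zeta\le1}]>0.
\]

\begin{lem}\label{hop}
\begin{enumerate}
\item[(i)] In the move $(b,\pm)$, a wall $q$ on the bond $b$ hops with probability $\pi(\pm u_q)$.
\item[(ii)] For any two distinct walls on the bond $b$, the probability that exactly one of them hops in the move $(b,\pm)$ is at least $\kappa$.
\item[(iii)] For $|u|\le1$ we have $|v(u)|\le C|u|$ and $|v(u)-c_1u|\le Cu^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Given $\xi$, the wall hops with probability $\EE[M_j\mid\xi]/n_j=\eta_j$. Now average over $\xi$.

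(ii) Condition on $\xi$. If the walls belong to different coordinates $j$ and $j'$, they hop independently. The probability in question is then
\[
\eta_j(1-\eta_{j'})+(1-\eta_j)\eta_{j'}\ge\min\{\eta_j,1-\eta_j\}\ge\eta_j(1-\eta_j).
\]
Suppose that both belong to the coordinate $j$, and drop this index. The law \eqref{M} has the smallest variance among integer-valued laws with mean $n\eta$. Comparison with the binomial law gives $\operatorname{Var}(M\mid\xi)\le n\eta(1-\eta)$. The probability in question is therefore
\[
\frac{2\,\EE[M(n-M)\mid\xi]}{n(n-1)}=\frac{2\big(n^2\eta(1-\eta)-\operatorname{Var}(M\mid\xi)\big)}{n(n-1)}\ge2\eta(1-\eta).
\]
By \eqref{ubound} we have $w_j\in[\frac14,\frac34]$, so $\eta_j(1-\eta_j)\ge\zeta_j/16$ when $\zeta_j\le1$. Taking expectations proves (ii).

(iii) If $\sigma=0$, then $\EE\min\{1,w\zeta\}=w\lambda\Delta t$ for $w\in(0,1)$. If $\sigma>0$, then $\EE\min\{1,w\zeta\}=w\int_0^{1/w}\PP(\zeta>t)\,dt$. In both cases this is a smooth function of $w\in(0,1)$ with derivative $\EE[\zeta\mathbf 1_{w\zeta<1}]$. Thus $v$ is smooth, $v(0)=0$ and $v'(0)=2\pi'(0)=c_1$. Taylor's theorem gives the claim.
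\end{proof}

\subsection{The collision estimate}

The next estimate is a discrete analogue of Tanaka's formula for local time, with a correction for the ends of the chain. Let
\[
\psi(a)=\frac{a(N-a)}N,\qquad \phi(a,a')=|a-a'|+\psi(a)+\psi(a'),\qquad
\Phi(\bX)=\frac1{QRN}\sum_{q\sim q'}\phi(z_q,z_{q'}),
\]
where the sum is over ordered pairs. On $[0,N]$ the function $\psi$ is $1$-Lipschitz with values in $[0,N/4]$. Each wall occurs at most $R$ times in each argument of $\phi$. Hence
\begin{equation}\label{lipPhi}
0\le\Phi\le\tfrac32,\qquad |\Phi(\bX)-\Phi(\bY)|\le\frac4{QN}\sum_q|z_q(\bX)-z_q(\bY)|\le4\sqrt{\cV(\bX,\bY)}.
\end{equation}

\begin{proposition}\label{collision}
There is $\theta_0\in(0,\frac12]$, depending only on $\lambda\Delta t$ and $\sigma\sqrt{\Delta t}$, such that for $\theta\le\theta_0$
\[
\EE\,\Phi(\bX^+)-\Phi(\bX)\ge\frac{\kappa\bar\chi-Ce_N}{2RN^2}.
\]
\end{proposition}

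\begin{proof}
The formula for $\Phi$ is invariant under permutations of the walls of one coordinate. The left side therefore equals $\cL\Phi/(2N)$.

Fix $q\sim q'$. In a fictitious move, each of these two walls that hops lowers its value of $\psi$ by $(N+1)/N$ and changes $|z_q-z_{q'}|$ by at most $1$. So a fictitious move cannot increase $\phi(z_q,z_{q'})$, and $\cL\phi\ge\cL_0\phi$.

Since $\psi(a\pm1)-\psi(a)=\pm(N-2a)/N-1/N$, Lemma \ref{hop}(i) gives
\[
\cL_0\psi(z_q)\ge-|v(u_q)|-\frac2N.
\]
If $z_q\ne z_{q'}$, each move displaces at most one of the two walls, by one unit. In that case
\[
\cL_0|z_q-z_{q'}|=\operatorname{sgn}(z_q-z_{q'})\big(v(u_q)-v(u_{q'})\big).
\]
If $z_q=z_{q'}$, Lemma \ref{hop}(ii) gives $\cL_0|z_q-z_{q'}|\ge2\kappa$. Altogether,
\[
\cL\phi(z_q,z_{q'})\ge2\kappa\mathbf 1_{z_q=z_{q'}}-2|v(u_q)|-2|v(u_{q'})|-\frac4N.
\]
We sum over the pairs. Lemma \ref{hop}(iii) and \eqref{ubound} give $|v(u_q)|\le C\beta(1+\chi_q)$, so
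\[
RN\,\cL\Phi\ge2\kappa\bar\chi-\frac{4R}Q\sum_q|v(u_q)|-\frac{4R}N\ge2\kappa\bar\chi-C_1\theta(1+\bar\chi)-\frac{4R}N,
\]
where $C_1$ depends only on $\lambda\Delta t$ and $\sigma\sqrt{\Delta t}$. Take $\theta_0=\min\{\frac12,\kappa/C_1\}$ and use $\theta+R/N\le e_N$.
\end{proof}

\section{Global convergence to the minimum}\label{sec:global}

List the walls of $\bX$ as $q_1,\dots,q_Q$ in order of increasing position, breaking ties lexicographically in $(j,l)$. Starting from $x^0=g$, let $x^t$ be obtained from $x^{t-1}$ by raising the coordinate of $q_t$ by one grid step. This path ends at $f$ and, by \eqref{recover}, passes through every particle. Put
\[
y_{q_t}=\TE(x^t)-\TE(x^{t-1}).
\]
The following lemma is the only place where (A1) is used. It is the lattice form of Edmonds' greedy inequality \cite{Edmonds,Bach}. A proof is included in the Appendix.

\begin{lem}\label{greedy}
For every ordered swarm $\bY$,
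\[
\sum_qy_q\big(z_q(\bX)-z_q(\bY)\big)\le LN\big(\cH(\bY)-\cH(\bX)\big).
\]
\end{lem}

The effective step size of the scheme is
\[
\tau=\frac{c_1\beta}{N^2}=\frac{c_1\theta}{RN^2}\le\theta.
\]

\begin{lem}\label{drift}
There is $C_2>0$, depending only on $\lambda\Delta t$ and $\sigma\sqrt{\Delta t}$, such that for every ordered swarm $\bY$
\[
\EE\,\cV(\bX^+,\bY)-\cV(\bX,\bY)\le-\tau\big(\cH(\bX)-\cH(\bY)\big)+C_2\tau(\bar\chi+e_N).
\]
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{bias}
|v(u_q)-c_1\alpha y_q|\le C\beta(\beta+\chi_q).
\end{equation}
By (A2) we have $|\alpha y_q|\le\beta$. If $\chi_q\ge1$, then \eqref{bias} follows from $|v(u_q)|\le C\beta(1+\chi_q)$. Suppose that $\chi_q=0$, and write $q=q_t=(j,l)$ and $b=z_q$. Then $q$ is the only wall on the bond $b$ with coordinate in $\cN_j$. In these coordinates, $x^{t-1}$ therefore agrees with $X^b$ and $x^t$ agrees with $X^{b+1}$. By (A3),
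\[
\alpha y_q=\alpha\big(\TE_j(x^t)-\TE_j(x^{t-1})\big)=u_q,
\]
and \eqref{bias} follows from Lemma \ref{hop}(iii).

Let $z'=z(\bY)$ and $G(z)=\sum_q(z_q-z'_q)^2$. The entries of $z'$ are sorted within each coordinate. By the rearrangement inequality, sorting $\tilde z$ does not increase $G$. The fictitious moves do not decrease $G$, because $0\le z'_q\le N$. Hence
\[
\EE\,\cV(\bX^+,\bY)-\cV(\bX,\bY)\le\frac{\cL G}{2QN^3}\le\frac{\cL_0G}{2QN^3}.
\]
Using in turn Lemma \ref{hop}(i), estimate \eqref{bias}, and Lemma \ref{greedy} with $\alpha L=\beta Q$, we find
\begin{align*}
\cL_0G&\le2\sum_q(z_q-z'_q)\,v(u_q)+2Q\\
&\le2c_1\alpha\sum_qy_q(z_q-z'_q)+CNQ\beta(\beta+\bar\chi)+2Q\\
&\le2QN\beta\Big[-c_1\big(\cH(\bX)-\cH(\bY)\big)+C(\beta+\bar\chi)+\frac1{\beta N}\Big].
\end{align*}
Since $\beta+1/(\beta N)\le e_N$, the lemma follows.
\end{proof}

\begin{proposition}\label{window}
Let $\theta\le\theta_0$ and $A=2c_1C_2/\kappa$. Let $0\le n\le k$, and let $\bY$ be an ordered swarm determined by the history up to iteration $n$. Then
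\begin{align*}
\tau\sum_{t=n}^{k-1}\EE\big[\cH(\bX_t)-\cH(\bY)\big]\le{}&C\tau(k-n)e_N+\EE\big[\cV(\bX_n,\bY)-\cV(\bX_k,\bY)\big]\\
&+A\theta\,\EE\big[\Phi(\bX_k)-\Phi(\bX_n)\big].
\end{align*}
\end{proposition}

\begin{proof}
We have $A\theta\kappa/(2RN^2)=C_2\tau$. Multiply the inequality of Proposition \ref{collision} by $A\theta$ and subtract it from that of Lemma \ref{drift}. The terms containing $\bar\chi$ cancel. Thus the expected change of $\cV(\cdot,\bY)-A\theta\Phi$ in one iteration from $\bX$ is at most
\[
-\tau\big(\cH(\bX)-\cH(\bY)\big)+C\tau e_N.
\]
Apply this conditionally on the past at $t=n,\dots,k-1$ and sum.
\end{proof}

\subsection{Quantitative convergence result for the numerical scheme}

\begin{proof}[Proof of Theorem \ref{main}]
Rounding a global minimizer to a nearest grid point and using (A2) gives $\min_\Gamma\TE\le\underline\TE+L/(2K)$. Put
\[
a_t=\EE\,\cH(\bX_t)-\frac1L\min_\Gamma\TE.
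\]
By (A2), $0\le a_t\le1$.

\emph{The time average.} Let $\bY$ consist of $N$ copies of a minimizer of $\TE$ on $\Gamma$. Since $0\le\cV\le1$ and $0\le\Phi\le\frac32$, Proposition \ref{window} gives
\begin{equation}\label{average}
\tau\sum_{t=n}^{k-1}a_t\le C\tau(k-n)e_N+C.
\end{equation}
Take $n=0$ and divide by $\tau k$. As $1/\tau=DKN^2/(c_1\theta)$, this is the averaged estimate.

\emph{The final iterate.} We adapt the suffix averaging argument of Shamir and Zhang \cite{SZ}. Fix $k$, and for $0\le n\le k$ set
\[
\mu_n=\theta+\tau(k-n),\qquad S_n=\frac1{\mu_n}\Big(\theta a_k+\tau\sum_{t=n}^{k-1}a_t\Big).
\]
Then $S_k=a_k$. Apply Proposition \ref{window} with $\bY=\bX_n$, and write $s=\sqrt{\cV(\bX_k,\bX_n)}$. By \eqref{lipH} and \eqref{lipPhi},
\begin{align*}
\mu_n(S_n-a_n)&=\theta(a_k-a_n)+\tau\sum_{t=n}^{k-1}(a_t-a_n)\\
&\le C\tau(k-n)e_N+\EE\big[(4A+1)\theta s-s^2\big]\\
&\le C\tau(k-n)e_N+\tfrac14(4A+1)^2\theta^2\le Ce_N\mu_n,
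\end{align*}
where the last step uses $\theta\le e_N$. For $n<k$ we have $\mu_nS_n=\tau a_n+\mu_{n+1}S_{n+1}$ and $\mu_n=\mu_{n+1}+\tau$. Therefore
\[
S_{n+1}-S_n=\frac\tau{\mu_{n+1}}(S_n-a_n)\le Ce_N\frac\tau{\mu_{n+1}}.
\]
Let $T=\min\{k,\lceil1/(\tau\theta)\rceil\}$ and sum over $n=k-T,\dots,k-1$. Since $\tau\le\theta$ and $\tau(T-1)\le1/\theta$,
\[
a_k-S_{k-T}\le Ce_N\sum_{t=0}^{T-1}\frac\tau{\theta+\tau t}\le Ce_N\big(1+\log(1+\theta^{-2})\big)\le Ce_N\log\frac1\theta.
\]
Finally, \eqref{average} and $\theta a_k\le1$ give
\[
S_{k-T}\le Ce_N+\frac C{\tau T}\le Ce_N+C\theta+\frac C{\tau k}.
\]
The last two estimates prove \eqref{mainest}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cost}]
We have $\theta\le\varepsilon/\sqrt{C'}$. For $k=N^3$, each of the three terms in the averaged estimate equals $\theta$. So for large $C'$ we have $\theta\le\theta_0$, and the point recorded in the first block exceeds $\min_\Gamma\TE$ by at most $\varepsilon L/4$ in expectation. By Markov's inequality, with probability at least $\frac12$ its energy is at most
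\[
\min_\Gamma\TE+\varepsilon L/2\le\underline\TE+\varepsilon L.
\]
The estimate is uniform in the initial swarm, so it holds in every block conditionally on the earlier ones. All $r$ blocks fail with probability at most $2^{-r}$.

An iteration needs at most two evaluations for each wall on the selected bond. Each bond is selected with probability at most $1/N$. The expected number of evaluations per block is therefore at most $N^3\cdot2Q/N=2dKN^2=\mathcal O(dD^2\varepsilon^{-7})$.
\end{proof}

Under a gap condition, the energy estimate also yields consensus near the minimizer. Suppose that $\TE(x)\ge\underline\TE+\gamma$ whenever $|x-x^*|>\varrho$, for some $\gamma,\varrho>0$. Then
\[
\EE\Big[\frac1N\sum_{i=1}^N|X^i_k-x^*|^2\Big]\le\varrho^2+\frac{|f-g|^2}\gamma\Big(\EE\Big[\frac1N\sum_{i=1}^N\TE(X^i_k)\Big]-\underline\TE\Big).
\]
The left side is the expected squared Wasserstein distance from the empirical measure to $\delta_{x^*}$. Theorem \ref{main} bounds the right side uniformly over $k\ge N^3$.

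\section{Applications}\label{sec:appl}

In the upper bounds below, $\lambda\Delta t\in(0,1]$ and $\sigma\sqrt{\Delta t}\ge0$ are fixed.

\subsection{Allen--Cahn problems with obstacles}

Consider the Cartesian grid of mesh size $h$ in $[0,1]^\nu$. The unknowns are the values at the $d=(1/h-1)^\nu$ interior nodes. The boundary values are fixed in $[0,1]$, and the obstacles satisfy $0\le g_j<f_j\le1$. For $p\ge1$ and an interface parameter $\epsilon>0$, let
\begin{equation}\label{GL}
\TE(x)=\frac{h^\nu}p\sum_{\{j,j'\}}\Big|\frac{x_j-x_{j'}}h\Big|^p+\frac{h^\nu}{\epsilon^2}\sum_{j=1}^dF_j(x_j).
\end{equation}
The first sum is over grid edges. The potentials $F_j$ are arbitrary $\ell$-Lipschitz functions on $[0,1]$. For $p=2$ or $\nu=1$ this discretizes the usual Ginzburg--Landau energy. In the other cases the gradient term is the orthotropic one, built from the $p$-th powers of the partial derivatives.

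In \cite{BCFHW}, where $\nu=1$, the potential is integrated over each element. With fixed boundary values $x_0,x_{d+1}\in[0,1]$, that energy is
\begin{equation}\label{FE}
\TE(x)=\sum_{j=1}^{d+1}\left[\frac hp\Big|\frac{x_j-x_{j-1}}h\Big|^p+\frac h{\epsilon^2}\int_0^1F\big((1-t)x_{j-1}+tx_j\big)\,dt\right].
\end{equation}
For \eqref{FE} we assume that $F\in C^2[0,1]$ is $\ell$-Lipschitz and that
\begin{equation}\label{mesh}
1<p\le2,\qquad h^p\epsilon^{-2}\max_{[0,1]}F''\le6(p-1).
\end{equation}

\begin{cor}\label{AC}
Let $\TE$ be given by \eqref{GL}, or by \eqref{FE} under condition \eqref{mesh}. Put $L=2\nu h^{-p}+\ell\epsilon^{-2}$ and let $0<\mathrm{tol}<L$. From any ordered initial swarm, the procedure of Corollary \ref{cost} with $\varepsilon=\mathrm{tol}/L$ returns a feasible point of energy at most $\underline\TE+\mathrm{tol}$ with probability at least $1-2^{-r}$. Its cost is as follows.
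\begin{center}
\begin{tabular}{lll}
\hline
Weights&Particles&Expected evaluations\\
\hline
global&$\mathcal O\big(h^{-\nu}(L/\mathrm{tol})^3\big)$&$\mathcal O\big(r\,h^{-3\nu}(L/\mathrm{tol})^7\big)$\\
local&$\mathcal O\big(\nu\,(L/\mathrm{tol})^3\big)$&$\mathcal O\big(r\,\nu^2h^{-\nu}(L/\mathrm{tol})^7\big)$\\
\hline
\end{tabular}
\end{center}
\end{cor}

\begin{proof}
The energy \eqref{GL} is a sum of convex functions of differences and functions of one variable, so it satisfies (A1).

For \eqref{FE}, put $c=(p-1)h^{1-p}$. Write the term of an element with nodal values $a,b\in[0,1]$ as
\[
\Big[\frac{h^{1-p}}p|b-a|^p-\frac c2(b-a)^2\Big]+\Big[\frac c2(b-a)^2+\frac h{\epsilon^2}\int_0^1F((1-t)a+tb)\,dt\Big].
\]
The first bracket is a convex function of $b-a\in[-1,1]$, because $1<p\le2$. The mixed derivative of the second bracket is at most $-c+\frac h{6\epsilon^2}\max F''$, which is nonpositive by \eqref{mesh}. So (A1) holds here too.

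In both cases, the Lipschitz constants in $x_j$ of all terms containing $x_j$ add up to at most
\[
2\nu h^{\nu-p}+h^\nu\ell\epsilon^{-2}=h^\nu L\le L/d.
\]
As $f_j-g_j\le1$, this gives (A2). It also gives (A3) for the local weights, with $D=2\nu+1$. Now apply Corollary \ref{cost}.
\end{proof}

The basic experiment of \cite{BCFHW} has $p=\frac32$, $h=2^{-7}$, $\epsilon^{-2}=500$ and $F(t)=(t-\frac14)^2(t-\frac34)^2$. Here $\max_{[0,1]}F''=\frac{11}4$, so the two sides of the last inequality in \eqref{mesh} are about $0.95$ and $3$. Corollary \ref{AC} thus covers that discrete energy, with any obstacles $0\le g_j<f_j\le1$. The bounds are worst-case estimates and are far larger than the costs reported in that experiment.

\subsection{Exact minimization of submodular set functions}

The proof of \eqref{mainest} and of its averaged form uses (A1)--(A3) only on $\Gamma$. It therefore applies to functions defined only on the grid.

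\begin{cor}
Let $\TE:\{0,1\}^d\to\mathbb Z$ be submodular, and suppose that changing one coordinate changes $\TE$ by at most $B\ge1$. With $K=1$, global weights and suitable $\alpha$, ordered CBO finds an exact minimizer with probability at least $\frac12$, using $\mathcal O(d^3B^2)$ particles and an expected $\mathcal O(d^7B^4)$ evaluations.
\end{cor}

\begin{proof}
Take $L=dB$, $N=\lceil C'dL^2\rceil$ and $\theta=\sqrt{d/N}$, and run one block as in Corollary \ref{cost}. For large $C'$, the excess energy of the recorded point has expectation at most $\frac12$. It is a nonnegative integer, so it vanishes with probability at least $\frac12$. The expected number of evaluations is at most $2dN^2$.
\end{proof}

This includes minimum $s$--$t$ cuts with polynomially bounded nonnegative integer weights.

Complexity theory also shows that (A1) is a natural boundary. Fix a finite set of values and a family of finite-valued couplings, which may be placed on arbitrary tuples of variables, and allow arbitrary single-site potentials. Then exact minimization is NP-hard unless all the couplings are submodular for some ordering of the values \cite{KZ,KTZ}. We do not use this fact.

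\subsection{Comparison with the standard scheme}

Let $d$ be even, $\ODD=[-1,1]^d$, and let $J\subset[d]$ have $d/2$ elements. Define
\begin{equation}\label{hard}
\TE(x)=\underbrace{\frac1d\sum_{j=1}^d(1-x_j^2)^2+\frac1d\sum_{j\notin J}(1+x_j)}_{=:\TE^0(x)}-4\Big(\frac2d\sum_{j\in J}x_j-\frac12\Big)_+.
\end{equation}
This function satisfies (A1), and (A2) with $L=20$. Its minimum is $-2$, attained at the point equal to $1$ on $J$ and to $-1$ elsewhere. By Corollary \ref{cost}, ordered CBO with global weights reaches a value at most $-1$ with probability at least $\frac12$, using $\mathcal O(d)$ particles and an expected $\mathcal O(d^3)$ evaluations. A symmetry argument of needle-in-a-haystack type shows that the standard scheme cannot do this.

\begin{proposition}\label{lower}
Run \eqref{standard} on \eqref{hard} with independent initial particles. Assume that their law is invariant under the sign change of each coordinate, as the uniform law is. For any $N$ and any deterministic, possibly time-dependent, parameters $\alpha,\lambda,\sigma,\Delta t$,
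\[
\PP\Big(\min_{t\le k,\ i\in[N]}\TE(X^i_t)<0\Big)\le N(k+1)e^{-d/16}.
\]
The same holds if each step is followed by the shrinking-ball heuristic of \cite{BCFHW}, that is, by projection onto the ball with center $X_{\alpha,t}$ and radius $\gamma\max_i|X^i_t-X_{\alpha,t}|$, where $\gamma\in(0,1]$.
\end{proposition}

\begin{proof}
Let $Z^i_t$ be the iterates for the objective $\TE^0$, with the same initial data and noise. Sign changes of coordinates in $J$ preserve $\TE^0$ and commute with every operation of the scheme. Hence the law of each $Z^i_t$ is invariant under them.

Let $U=\{x:\sum_{j\in J}x_j>d/4\}$. Conditioning on the absolute values of the coordinates and applying Hoeffding's inequality to the signs gives
\[
\PP(Z^i_t\in U)\le\exp\Big(-\frac{(d/4)^2}{2|J|}\Big)=e^{-d/16}.
\]
Outside $U$ we have $\TE=\TE^0\ge0$. If no $Z^i_t$ with $t\le k$ lies in $U$, then $X^i_t=Z^i_t$ for all $t\le k$ by induction, and all these points have nonnegative energy. A union bound completes the proof.
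\end{proof}

\section*{Appendix}
\subsection*{Proof of Lemma \ref{greedy}}

\begin{proof}
For $x\in\Gamma$ let $S_x=\{(j,l):x_j\ge g_j+l\delta_j\}$. We claim that
\begin{equation}\label{edmonds}
\sum_{q\in S_x}y_q\le\TE(x)-\TE(g).
\end{equation}
The walls of each coordinate are listed in order of increasing $l$. So if $q_t=(j,l)$, then $x^t_j=g_j+l\delta_j$.

If $q_t\notin S_x$, then $x^t\wedge x=x^{t-1}\wedge x$. If $q_t\in S_x$, the points $x^{t-1}$ and $x^t\wedge x$ have maximum $x^t$ and minimum $x^{t-1}\wedge x$. In that case \eqref{submod} gives
\[
y_{q_t}=\TE(x^t)-\TE(x^{t-1})\le\TE(x^t\wedge x)-\TE(x^{t-1}\wedge x).
\]
Summing over $t$ proves \eqref{edmonds}.

For $x=X^i$, the set $S_x=\{q:z_q(\bX)<i\}$ is an initial segment of the list, so \eqref{edmonds} is an equality. For any ordered swarm $\bY$, a wall $q$ belongs to $S_{Y^i}$ for exactly $N-z_q(\bY)$ indices $i\in[N]$. Summing over $i$ therefore yields
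\begin{align*}
LN\cH(\bX)&=N\TE(g)+\sum_qy_q\big(N-z_q(\bX)\big),\\
LN\cH(\bY)&\ge N\TE(g)+\sum_qy_q\big(N-z_q(\bY)\big).
\end{align*}
Subtract the first relation from the second.
\end{proof}

\end{document}
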